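# Two Sharp Limits of Self-regularization: Poles and Stability of Over-parameterized Gaussian ARX Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract—** Ordinary least squares (OLS) recovers the coefficients of an ARX system even when it is given redundant lags. This paper determines how far this self-regularization extends to the poles. We consider stable scalar systems with white Gaussian noise and input, fitted with $\bar n\to\infty$ output lags and as many input lags. Suppose the data form one trajectory of length $T$ and $\bar n\log T/T\to c<\infty$. If $c<\pi^2/4$, the fitted model is stable with probability tending to one. If $c>\pi^2/4$, it has $T^{1-\pi^2/(4c)+o(1)}$ unstable poles, although its coefficients are consistent. The threshold depends neither on the system nor on the signal-to-noise ratio. With one sample from each of many independent trajectories, $\pi^2/4$ is replaced by $1$. The true poles are lost much earlier. For one trajectory and $\bar n\le T^{1-\epsilon}$, a pole $\lambda\neq0$ is recovered below the order $\log T/(2\log(1/|\lambda|))$ and is not recovered above it.

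## I. Introduction

When an identified ARX model is used for simulation, modal analysis or control design, much depends on its poles. The true order is rarely known, so one often fits more lags than necessary. Du, Liu, Weitze and Ozay [1] justified this at the level of coefficients: OLS converges to the true parameter padded with zeros, without a regularizer. They called this *self-regularization*. Their result leaves open how many redundant lags can be added before the fitted model stops behaving like the system.

Least squares with growing order has long been studied [2]–[4]. A small $\ell_1$ coefficient error implies stability by Rouché's theorem, but that error is of order $\bar n/\sqrt T$, so the argument stops at $\bar n\approx\sqrt T$. Yule–Walker autoregressions are always stable [5], whereas OLS fits need not be. Stability in the infinite-data limit is studied in [6], and large deviations of the first-order estimator in [7]. The closest work on the fitted poles is by Onatski and Uhlig [8]. They show that the empirical distribution of the roots of a fitted autoregression becomes uniform on the unit circle when $\log T\ll\bar n\ll T^{1/3}$. To our knowledge, the order at which OLS loses stability has not been determined, even for white noise.

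**Contributions:** For a fixed stable Gaussian ARX system in open loop with white input, or a Gaussian AR system, we prove the following asymptotic results.

- For one trajectory and $\bar n=\mathcal O(T/\log T)$, stability is lost at $\bar n=\frac{\pi^2}{4}\,T/\log T$. We also find the growth exponent of the number of unstable poles (Theorem 1).
- For one trajectory and $\bar n\le T^{1-\epsilon}$, the true poles outside the circle of radius $T^{-1/(2\bar n)}$ are recovered. Inside it, the fitted poles converge in law to the zeros of a Gaussian analytic function (Theorem 2).
- For $N$ independent regression rows and $\bar n=\mathcal O(N/\log N)$, stability is lost at $\bar n=N/\log N$ (Theorem 3).

Thus the dependence within a trajectory protects stability: per regression row, it allows about $2.47$ times as many lags as independent sampling.

Several ingredients are classical. The near-Toeplitz structure of least squares is developed in [9]. Our limit problem is a Krein system [10]. The link between large deviations and sums of squared reflection coefficients appears in [11]. Theorem 3 is a close relative of results on the maximum of the periodogram [12]. The main new steps are a frequency localization of OLS when the sample covariance is not close to its mean (Lemma 3) and the extremal problem that produces $\pi^2/4$ (Lemma 4).

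**Organization:** Section II sets up the problem and Section III gives the intuition. Sections IV and V treat single and multiple trajectories.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\mathbf e_i$ for coordinate vectors, and $[m]:=\{1,\dots,m\}$. Fourier transforms of sequences and functions are
$$\tilde x(\omega):=\sum_jx_je^{-\mathrm ij\omega},\qquad \tilde f(\nu):=\int f(x)e^{-\mathrm i\nu x}dx .$$
The symbol $\oint$ denotes the average over the unit circle, and "w.h.p." means with probability tending to one. Constants $C$ may change from line to line. They never depend on the sample size or on the window width $M$ introduced below.

We use Bernstein's inequalities: a trigonometric polynomial $f$ of degree $m$ satisfies $\|f'\|_\infty\le m\|f\|_\infty$ and $|f(\omega)|\le e^{m|\mathrm{Im}\,\omega|}\|f\|_\infty$. In particular, $\|f\|_\infty$ is at most twice the maximum of $|f|$ over $7m$ equispaced points.

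### A. ARX Basics

The system is
$$y_t=\sum_{i=1}^n\alpha_iy_{t-i}+\sum_{i=1}^n\beta_iu_{t-i}+\eta_{t-1},\tag{1}$$
where $n\ge1$ and coefficients may vanish. The variables $u_t\sim\mathcal N(0,\sigma_u^2)$ and $\eta_t\sim\mathcal N(0,\sigma_\eta^2)$ are all independent, with $\sigma_u,\sigma_\eta>0$. They are switched on at a time $t_0$, before which the system is at rest. We allow $t_0=-\infty$. In the *AR case*, $u$ is absent from both the system and the regression.

Let $a(w):=1-\sum_i\alpha_iw^i$ and $q(z):=z^na(1/z)$. The *poles* are the roots of $q$.

**Assumption 1:** The system is fixed, and its poles lie in the open unit disc.

### B. Over-parameterized OLS Estimator

For $\bar n>n$, let $\mathbf z_t:=[y_{t-1},\dots,y_{t-\bar n},u_{t-1},\dots,u_{t-\bar n}]^\intercal$. Here $\bar n$ counts the lags of each signal. The estimator is
$$\hat{\boldsymbol\theta}=[\hat\alpha_{1:\bar n},\hat\beta_{1:\bar n}]^\intercal:=(\mathbf Z^\intercal\mathbf Z)^{-1}\mathbf Z^\intercal\mathbf Y,\tag{2}$$
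under one of the two sampling schemes of [1].

*Single trajectory:* the rows of $[\mathbf Z,\mathbf Y]$ are $(\mathbf z_t^\intercal,y_t)$ for $t\in[T]$, and $t_0\le1-\bar n$.

*Multiple trajectories:* the rows are $N$ independent copies of $(\mathbf z_1^\intercal,y_1)$, and $t_0\le-\bar n$.

Let $\hat a(w):=1-\sum_i\hat\alpha_iw^i$. The *fitted poles* are the roots of $\hat q(z):=z^{\bar n}\hat a(1/z)$. Let $U$ be the number of fitted poles with $|z|\ge1$. Equivalently, $U$ counts the zeros of $\hat a$ in $|w|\le1$.

### C. Separating the Redundant Parameters

Rescaling $y$ and $u$ does not change $\hat a$, so in the proofs $\sigma_u=\sigma_\eta=1$. Put $p:=\bar n-n$ and $\boldsymbol\xi_t:=(\eta_{t-1},u_t)\in\mathbb R^d$. Here $d=2$, except in the AR case, where $d=1$. Let $\mathbf s_t$ list the outputs and then the inputs at lags $p+1,\dots,\bar n$. Then
$$\mathbf s_t=\sum_{j\ge1}\mathbf H_j^\intercal\boldsymbol\xi_{t-p-j},\qquad|\mathbf H_j|\le C\rho^j,$$
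with fixed $\mathbf H_j$ and $\rho<1$. The first $n$ terms form an invertible triangular transformation. Hence the stationary covariance $\boldsymbol\Sigma$ of $\mathbf s_t$ is positive definite.

By (1), $\mathbf z_t$ is an invertible linear function of $(\boldsymbol\xi_{t-1},\dots,\boldsymbol\xi_{t-p})$ and $\mathbf s_t$. Stack these two groups of regressors in $\mathbf X$ and $\mathbf S$, and the noises $\eta_{t-1}$ in $\mathbf E$. Let $\mathbf X^+:=(\mathbf X^\intercal\mathbf X)^{-1}\mathbf X^\intercal$ and $\mathbf P:=\mathbf X\mathbf X^+$. In these coordinates the estimation error is
$$\hat{\boldsymbol\vartheta}=\big(\mathbf S^\intercal(\mathbf I-\mathbf P)\mathbf S\big)^{-1}\mathbf S^\intercal(\mathbf I-\mathbf P)\mathbf E,\qquad\hat{\boldsymbol\gamma}=\mathbf X^+(\mathbf E-\mathbf S\hat{\boldsymbol\vartheta}).\tag{3}$$
Collecting the coefficients of the output lags gives
$$\hat a(w)=a(w)\Big(1-\sum_{j=1}^p\hat\gamma_{j,1}w^j\Big)-\sum_{i=1}^n\hat\vartheta_iw^{p+i}.\tag{4}$$

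### D. The Matrix Levinson Recursion

Given square matrices with $\|\boldsymbol\kappa_j\|<1$, define polynomials by $\mathbf A_0=\mathbf B_0=\mathbf I$ and
$$\begin{aligned}\mathbf A_j&=(\mathbf A_{j-1}-w\mathbf B_{j-1}\boldsymbol\kappa_j)(\mathbf I-\boldsymbol\kappa_j^*\boldsymbol\kappa_j)^{-1/2},\\ \mathbf B_j&=(w\mathbf B_{j-1}-\mathbf A_{j-1}\boldsymbol\kappa_j^*)(\mathbf I-\boldsymbol\kappa_j\boldsymbol\kappa_j^*)^{-1/2}.\end{aligned}\tag{5}$$
Let $\mathbf B_m^\sharp(w):=w^m\mathbf B_m(1/\bar w)^*$. We use two classical facts [13], [14].

**(F1)** For every $m$, $\mathbf A_m$ and $\mathbf B_m^\sharp$ are invertible on $|w|\le1$. On the circle, $\mathbf A_m\mathbf A_m^*=\mathbf B_m\mathbf B_m^*$ and $\oint(\mathbf A_m\mathbf A_m^*)^{-1}=\mathbf I$.

**(F2)** Let $(\mathbf C_{i-j})_{i,j=0}^m$ be positive definite with $\mathbf C_0=\mathbf I$, and let $\sum_{j=1}^m\mathbf C_{i-j}\boldsymbol\Gamma_j=\mathbf C_i$ for $i\in[m]$. Then, for suitable $\boldsymbol\kappa_j$,
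$$\mathbf A_m(w)=\Big(\mathbf I-\sum_j\boldsymbol\Gamma_jw^j\Big)\mathbf A_m(0),\qquad\det\Big(\mathbf I-\sum_j\mathbf C_j^*\boldsymbol\Gamma_j\Big)=\prod_j\det(\mathbf I-\boldsymbol\kappa_j^*\boldsymbol\kappa_j).$$

By (F1), $\mathbf U_j:=w\mathbf A_{j-1}^{-1}\mathbf B_{j-1}$ is unitary on the circle, and there
$$\mathbf A_j=\mathbf A_{j-1}(\mathbf I-\mathbf U_j\boldsymbol\kappa_j)(\mathbf I-\boldsymbol\kappa_j^*\boldsymbol\kappa_j)^{-1/2}.\tag{6}$$

## III. A Simple Illustrative Example

This section is heuristic and is not used in the proofs. Fit an AR model to white noise. The coefficients $\hat\alpha_j$ are roughly independent $\mathcal N(0,1/T)$ variables, so
$$\hat q(z)\approx z^{\bar n}+T^{-1/2}(g_0+g_1z+\cdots)$$
with standard Gaussian $g_j$. The two terms balance at $|z|\approx T^{-1/(2\bar n)}$. Inside this circle the noise dominates.

On the unit circle, $\sum_j\hat\alpha_je^{-\mathrm ij\omega}$ has variance $\bar n/T$. It would reach $1$ with probability about $e^{-T/\bar n}$, and there are about $\bar n$ independent frequencies. This predicts instability at $\bar n\approx T/\log T$.

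The prediction is right for independent rows and wrong for one trajectory. In the latter case $\hat a$ is an entry of a product of the form (6). Each factor turns the first row of the product by an angle of at most about $\|\boldsymbol\kappa_j\|$. The first entry can vanish only after a total turn of $\pi/2$. The estimate therefore has to travel a distance $\pi/2$ instead of $1$, and the cost of a deviation is quadratic in that distance.

## IV. Single-trajectory Case

**Theorem 1 (Stability Threshold — Single Trajectory):** Suppose Assumption 1 holds, $\bar n\to\infty$, and $\bar n\log T/T\to c\in[0,\infty)$.

(a) If $c<\pi^2/4$, then w.h.p. $\mathrm{Re}(\hat a/a)>0$ on the unit circle and $U=0$.

(b) If $c\ge\pi^2/4$, then
$$\frac{\log(1+U)}{\log T}\to1-\frac{\pi^2}{4c}\quad\text{in probability.}\tag{7}$$
In particular, the fitted model is unstable w.h.p. when $c>\pi^2/4$.

On both sides of the threshold, (3) and (17) below give $|\hat{\boldsymbol\theta}-\boldsymbol\theta|=\mathcal O_P(\sqrt{\bar n/T})\to0$, where $\boldsymbol\theta$ is the zero-padded true parameter.

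For the second result, let $g_0,g_1,\dots$ be standard Gaussian and let $\boldsymbol\vartheta\sim\mathcal N(0,\sigma_\eta^2\boldsymbol\Sigma^{-1})$, all independent. Define
$$G(z):=q(z)\sum_{j\ge0}g_jz^j+\sum_{i=1}^n\vartheta_iz^{n-i},\qquad|z|<1.\tag{8}$$

**Theorem 2 (Pole Recovery — Single Trajectory):** Suppose Assumption 1 holds, $\bar n\to\infty$, $\bar n\le T^{1-\epsilon}$ for a fixed $\epsilon>0$, and $T^{-1/(2\bar n)}\to r\in[0,1]$.

(a) Let $r<r'<1$, with no true pole of modulus $r'$. The fitted poles in $|z|>r'$ converge in probability to the true poles in that region, with multiplicities.

(b) The fitted poles in $|z|<r$ converge in law, as a point process on that open disc, to the zeros of $G$. For every $\lambda$ in this disc, including every true pole there,
$$\lim_{\delta\downarrow0}\limsup_{T\to\infty}\mathbb P(\text{some fitted pole lies within }\delta\text{ of }\lambda)=0.$$

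### A. Special Cases

*AR case:* The Christoffel–Darboux formula shows that the second sum in (8) has covariance kernel $(a(z)a(z')-q(z)q(z'))/(1-zz')$. Hence $G$ has the law of $a(z)\sum_jg_jz^j$. Since $a$ has no zeros in the disc, the limit in Theorem 2(b) does not depend on the system. It is the zero process of the real Gaussian power series, described in [15].

*Polynomial over-parameterization:* If $\bar n=\lfloor T^b\rfloor$ with $0<b<1$, then $c=0$ and $r=1$. The fitted model is stable w.h.p. and its coefficients are consistent, but no true pole is recovered.

### B. Toeplitz Form of OLS

Put $T':=T+p$ and $L:=T'/p$. Under the hypotheses of either theorem, $p\to\infty$ and $L\ge(\log T)/C$.

Reverse time and add two deterministic impulse channels:
$$\boldsymbol\zeta_i:=\big(\boldsymbol\xi_{T-i}1_{0\le i<T'},\ \sqrt{T'}\,1_{i=0},\ \sqrt{T'}\,1_{i=T'}\big)\in\mathbb R^{d+2},\qquad i\in\mathbb Z.$$
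Define
$$\mathbf C_l:=\frac1{T'}\sum_i\boldsymbol\zeta_{i+l}\boldsymbol\zeta_i^\intercal,\qquad\mathbf D_l:=(\mathbf C_l-1_{l=0}\mathbf I)1_{|l|\le3p},\tag{9}$$
and let $\boldsymbol\Delta:=(\mathbf D_{i-j})_{i,j\in[p]}$ and $\mathbf R:=\mathbf I+\boldsymbol\Delta$. Then $\tilde{\mathbf C}=\tilde{\boldsymbol\zeta}\tilde{\boldsymbol\zeta}^*/T'\succeq0$, and $\mathbb E\mathbf D_l=0$ for large $T$.

A *target filter* is a real deterministic sequence $\mathbf g$ that is supported on $\{0\}\cup(p,2p]$, vanishes in the impulse channels, and has $\sum_j|\mathbf g_j|\le C$. Its response at time $t$ is $\sum_j\mathbf g_j^\intercal\boldsymbol\zeta_{T-t+j}$. Regressing this response on $\boldsymbol\zeta_{T-t+1},\dots,\boldsymbol\zeta_{T-t+p}$ over all $t\in\mathbb Z$ gives the coefficients
$$\boldsymbol\gamma[\mathbf g]=\mathbf R^{-1}\mathbf b[\mathbf g],\qquad\mathbf b[\mathbf g]:=(\mathbf D*\mathbf g)|_{[p]}.\tag{10}$$

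The lagged impulses are dummy variables for the times $1-p,\dots,0$ and $T+1,\dots,T+p$. Outside these times and $[T]$, all regressors vanish. Hence the Gaussian channels of $\boldsymbol\gamma[\mathbf g]$ are exactly the coefficients of the regression on $\mathbf X$ over $t\in[T]$. Also, $\mathbf X^\intercal\mathbf X/T'$ is a Schur complement of $\mathbf R$. The filter $\mathbf g^0_j:=1_{j=0}\mathbf e_1$ has response $\mathbf E$ on $[T]$.

For complex weights with $\sum_l|\lambda_l|^2\le p$, each entry of $\sum_l\lambda_l\mathbf D_l$ is zero, a linear form of variance at most $1/L$, or a centered quadratic form. The matrix of the quadratic form has squared Frobenius norm at most $1/L$ and operator norm at most $C/L$. The Hanson–Wright inequality [16] gives
$$\mathbb P\Big(\Big|\sum_l\lambda_l\mathbf D_l\Big|>x\Big)\le Ce^{-L\min(x,x^2)/C}.\tag{11}$$

**Lemma 1:** Fix $m$ scalar entries $D^{(1)},\dots,D^{(m)}$ of the matrix sequence $\mathbf D$. For deterministic weights $|\lambda_{\mathbf l}|\le1$, $\mathbf l\in\mathbb Z^m$, and large $T$,
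$$\mathbb E\Big|\sum_{\mathbf l}\lambda_{\mathbf l}D^{(1)}_{l_1}\cdots D^{(m)}_{l_m}\Big|^2\le C_mL^{-m}.$$
If the weights are supported on $l_1+\dots+l_m=j$ for some $j\ne0$, the bound improves to $C_mL^{-m}/p$.

*Proof:* Expand the square and apply Wick's formula. A pairing groups the $2m$ factors into cycles of quadratic factors and paths with two linear ends. The factors are centered, so every group has $k\ge2$ members. Such a group contributes at most $T'^{\,1-k}$. Once $6mp<T'$, it contributes nothing unless a prescribed signed sum of its lags is zero.

If there are $h\le m$ groups, the lags lie in a linear subspace of dimension $2m-h$. This subspace has at most $(7p)^{2m-h}$ admissible integer points, so the total is at most $C_mL^{h-2m}\le C_mL^{-m}$. The additional equation with $j\ne0$ is inhomogeneous. It therefore leaves no solutions or lowers the dimension by one. ∎

### C. Localization in Frequency

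For a sequence supported in $[-3p,3p]$ and an integer $1\le M\le p$, define
$$\|x\|_{(M)}^2:=\sup_\omega\int_{-M}^M|\tilde x(\omega+\nu/p)|^2d\nu.$$
Bernstein's inequality and summation over windows give, for every $\omega$,
$$\|\tilde x\|_\infty\le C\|x\|_{(M)},\qquad\int_{-\pi p}^{\pi p}\frac{M^2\,|\tilde x(\omega+\nu/p)|^2}{(M+|\nu|)^2}\,d\nu\le C\|x\|_{(M)}^2.\tag{12}$$

**Compactness:** Suppose sequences $x=x^{(T)}$ are supported in $[b_1p,b_2p]$ and $\limsup_T\|x\|_{(M)}\le C$ for every $M$. For any centers $\omega_T$, a subsequence of $\tilde x(\omega_T+\nu/p)$ converges locally uniformly on $\mathbb C$ to the transform of a function in $L^2[b_1,b_2]$. This follows from Montel's theorem, Fatou's lemma and the Paley–Wiener theorem. We call the function a *profile* of $x$.

**Sampling:** For $f\in C_c^\infty(\mathbb R)$, put $f^\omega_j:=p^{-1}f(j/p)e^{\mathrm ij\omega}$. Riemann sums and two summations by parts give, for $|\nu|\le\pi p$,
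$$\widetilde{f^\omega}(\omega+\nu/p)\to\tilde f(\nu),\qquad|\widetilde{f^\omega}(\omega+\nu/p)|\le C_f/(1+\nu^2).\tag{13}$$

**Typical sequences:** Suppose countably many statements each hold w.h.p. A diagonal argument gives events $\mathcal G_T$, of probability tending to one, on which each statement holds for all large $T$. We shrink $\mathcal G_T$ as statements are proved. A *typical sequence* is any choice of realizations from $\mathcal G_T$ along some $T\to\infty$.

For a matrix function $\mathbf K$, let $\mathcal K$ denote convolution by $\mathbf K$, compressed to the interval in question.

**Lemma 2:** There are constants $C_0,c_0>0$ with the following properties.

(a) For each fixed $M$, $\|\mathbf D\|_{(M)}\le C_0$ w.h.p.

(b) Every profile $\mathbf K$ of $\mathbf D$ along a typical sequence satisfies $\mathbf K(-x)=\mathbf K(x)^*$, and $I+\mathcal K$ is positive definite on $L^2[0,2]$.

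(c) $\mathbf R\succeq c_0\mathbf I$ w.h.p.

*Proof:* (a) Apply (11) on a grid of $21p$ points. Since $L\ge(\log T)/C$, we get $\|\tilde{\mathbf D}\|_\infty\le C$ w.h.p.

Now use $7Mp$ equispaced points, whose spacing in $\nu$ is $h=2\pi/(7M)$. By Bernstein's inequality, the integral over any window differs by at most $C$ from its Riemann sum. This sum is the squared norm of a vector $(\sqrt h\,\tilde{\mathbf D}(\omega))_\omega$ with $\mathcal O(M^2)$ entries. By Parseval's identity, a unit linear functional of this vector has weights of squared norm at most $2\pi p$ on $\mathbf D$. Apply (11) over the $\mathcal O(Mp)$ windows and a $1/2$-net of functionals. The size of the net depends only on $M$, so the resulting constant does not depend on $M$.

(b) The symmetry passes to the limit. By $\tilde{\mathbf C}\succeq0$ and (13), $I+\mathcal K$ is positive semidefinite on $L^2[0,3]$. Suppose a nonzero $f$ supported in $[0,2]$ has zero quadratic form. Then all its translates by $x\in[0,1]$ lie in the kernel of $I+\mathcal K$ on $L^2[0,3]$. These translates are linearly independent, which contradicts the compactness of $\mathcal K$.

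(c) Otherwise, along a typical sequence, there are unit vectors $\mathbf x$ supported in $[p]$ with $\oint\tilde{\mathbf x}^*\tilde{\mathbf C}\tilde{\mathbf x}\to0$. Let $\psi$ be the unit vector proportional to $(\sin(\pi j/p))_{j=0}^p$, and put $\tilde{\mathbf f}(\omega):=\tilde\psi(\omega-\omega_0)\tilde{\mathbf x}(\omega)$. Consider
$$\oint|\tilde{\mathbf f}|^2,\qquad\oint\tilde{\mathbf f}^*\tilde{\mathbf C}\tilde{\mathbf f},\qquad\oint p^2|\omega-\omega_0|^2|\tilde{\mathbf f}|^2,$$
with distances taken modulo $2\pi$. Their averages over $\omega_0$ are $1$, $o(1)$ and $\mathcal O(1)$. Hence, for some $\omega_0=\omega_T$, the ratios of the last two to the first are $o(1)$ and $\mathcal O(1)$.

Normalize so that $p\oint|\tilde{\mathbf f}|^2=1$. The third bound prevents mass from escaping to large $|\nu|$. Thus $\mathbf f$ has a profile $f\in L^2[0,2]$ of norm one with $\langle f,(I+\mathcal K)f\rangle=0$. This contradicts (b). ∎

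The next lemma shows that the solution of (10) inherits the local energy bound of the data. It does not require $\|\boldsymbol\Delta\|$ to be small.

**Lemma 3:** For every target filter there is a constant $C_1$ such that, for each fixed $M$, $\|\boldsymbol\gamma[\mathbf g]\|_{(M)}\le C_1$ w.h.p.

*Proof:* It suffices to treat large $M$. We work on the event $\mathcal G_T$ supplied by Lemma 2, which depends only on $\boldsymbol\zeta$. For $s\in[0,1]$, let $\boldsymbol\gamma_s:=s(\mathbf I+s\boldsymbol\Delta)^{-1}\mathbf b$ with $\mathbf b=\mathbf b[\mathbf g]$. Note that $\mathbf I+s\boldsymbol\Delta\succeq\min(1,c_0)\mathbf I$.

Put $m:=\lceil p/M\rceil$. Split $\boldsymbol\gamma_s=\boldsymbol\gamma^{\rm e}+\boldsymbol\gamma^{\rm b}$, where the edge part $\boldsymbol\gamma^{\rm e}$ is the restriction to $\mathcal E:=[1,m]\cup(p-m,p]$.

**Step 1: the edges control the bulk.** Fix $\omega_0$ and let
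$$\chi(\omega):=\Big|m^{-1}\sum_{j=0}^{m-1}e^{-\mathrm ij(\omega-\omega_0)}\Big|^2.$$
The sequence with transform $\chi\tilde{\boldsymbol\gamma}^{\rm b}$ is supported in $[p]$. Testing the equation for $\boldsymbol\gamma_s$ against it gives
$$\oint\chi\,\tilde{\boldsymbol\gamma}^{{\rm b}*}(\mathbf I+s\tilde{\mathbf D})\tilde{\boldsymbol\gamma}^{\rm b}=\oint\chi\,\tilde{\boldsymbol\gamma}^{{\rm b}*}\big[s\tilde{\mathbf D}\tilde{\mathbf g}-(\mathbf I+s\tilde{\mathbf D})\tilde{\boldsymbol\gamma}^{\rm e}\big].$$
The left side is the quadratic form of $\mathbf I+s\boldsymbol\Delta$ at a modulated moving average of $\boldsymbol\gamma^{\rm b}$, which is also supported in $[p]$. By Cauchy–Schwarz,
$$\oint\chi|\tilde{\boldsymbol\gamma}^{\rm b}|^2\le C\oint\chi\big(|\tilde{\mathbf D}|^2+|\tilde{\boldsymbol\gamma}^{\rm e}|^2\big).$$
At $\omega=\omega_0+\nu/p$, we have $\chi\le CM^2/(M+|\nu|)^2$, and $\chi\ge1/C$ when $|\nu|\le M$. Hence (12) yields
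$$\|\boldsymbol\gamma_s\|_{(M)}\le C\big(1+\sqrt M\,\|\tilde{\boldsymbol\gamma}^{\rm e}\|_\infty\big).\tag{14}$$

**Step 2: the edges are Lipschitz in the data.** Let $\mathcal H_s:=\mathcal G_T\cap\{\|\boldsymbol\gamma_s\|_{(M)}\le\sqrt M\}$. A coordinate of $\tilde{\boldsymbol\gamma}^{\rm e}(\omega_0)$ has the form $V=\mathbf v^*\boldsymbol\gamma_s$, where $\mathbf v_j=e^{\mathrm ij\omega_0}1_{\mathcal E}(j)\mathbf e_i$.

Take two realizations in $\mathcal H_s$, the second marked by primes. Put $\mathbf h:=(\mathbf I+s\boldsymbol\Delta)^{-1}\mathbf v$ and $\mathbf f:=\mathbf g-\boldsymbol\gamma_s'$. Subtracting their equations gives
$$|V-V'|=s\Big|\oint\tilde{\mathbf h}^*(\tilde{\mathbf C}-\tilde{\mathbf C}')\tilde{\mathbf f}\Big|\le\frac1{T'}\oint|\tilde{\mathbf h}||\tilde{\mathbf f}|\big(|\tilde{\boldsymbol\zeta}|+|\tilde{\boldsymbol\zeta}'|\big)|\tilde{\boldsymbol\zeta}-\tilde{\boldsymbol\zeta}'|.$$
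The polynomial $|\tilde{\mathbf h}|^2|\tilde{\mathbf f}|^2$ has degree at most $3p$. When integrated against it, $|\tilde{\boldsymbol\zeta}|^2/T'$ can be replaced by the bounded function $\mathrm{tr}(\mathbf I+\tilde{\mathbf D})$, and likewise for $\boldsymbol\zeta'$. Therefore
$$|V-V'|^2\le\frac C{T'}\,|\boldsymbol\zeta-\boldsymbol\zeta'|^2\oint|\tilde{\mathbf h}|^2|\tilde{\mathbf f}|^2.$$

Since $|\tilde{\mathbf v}(\omega_0+\nu/p)|\le Cp/(M+|\nu|)$, (12) gives $\oint|\tilde{\mathbf v}|^2|\tilde x|^2\le CpM^{-2}\|x\|_{(M)}^2$. Taking $x=\mathbf D$ shows $|\mathbf h-\mathbf v|^2\le C|\boldsymbol\Delta\mathbf v|^2\le Cp/M^2$. Taking $x=\boldsymbol\gamma_s'$ then shows
$$\oint|\tilde{\mathbf h}|^2|\tilde{\mathbf f}|^2\le C\Big(|\mathbf h|^2+\oint|\tilde{\mathbf v}|^2|\tilde{\boldsymbol\gamma}_s'|^2+|\mathbf h-\mathbf v|^2\|\tilde{\boldsymbol\gamma}_s'\|_\infty^2\Big)\le\frac{Cp}M.$$
So $V$ is $C/\sqrt{ML}$-Lipschitz on $\mathcal H_s$.

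**Step 3: the edges are small at any fixed frequency.** Iterating $\boldsymbol\gamma_s=s\mathbf b-s\boldsymbol\Delta\boldsymbol\gamma_s$ shows that on $\mathcal H_s$,
$$|V|\le\Xi:=\sum_{k=0}^2|\mathbf v^*\boldsymbol\Delta^k\mathbf b|+C\sqrt M\oint|\widetilde{\boldsymbol\Delta^3\mathbf v}|.$$
By Lemma 1, the first sum has expectation $\mathcal O(L^{-1/2})$. Next,
$$\widetilde{\boldsymbol\Delta^3\mathbf v}(\omega)=\sum_{\mathbf l}\mathbf D_{l_3}\mathbf D_{l_2}\mathbf D_{l_1}e^{-\mathrm i(l_1+l_2+l_3)\omega}\sum_{j\in I_{\mathbf l}}\mathbf v_je^{-\mathrm ij\omega},$$
where $I_{\mathbf l}$ is the interval of $j$ for which $j$, $j+l_1$, $j+l_1+l_2$ and $j+l_1+l_2+l_3$ lie in $[p]$. The inner sum is at most $C\min(p,|\omega-\omega_0|^{-1})$. Lemma 1 and integration over $\omega$ give, uniformly in $\omega_0$,
$$\mathbb E\,\Xi\le C\big(L^{-1/2}+\sqrt M\,L^{-3/2}\log p\big)\to0.$$

**Step 4: continuation in $s$.** Suppose $\mathbb P(\mathcal H_s)\ge3/4$. Extend the real and imaginary parts of $V$ from $\mathcal H_s$ to all data, keeping their Lipschitz constant. By Step 3, the extensions have medians $o(1)$. Gaussian concentration [16] and a union bound over a frequency grid give $\|\tilde{\boldsymbol\gamma}^{\rm e}\|_\infty\le C/\sqrt M$ on $\mathcal H_s$, outside an event of probability $T^{-2}$. By (14), there is a $C_1$, independent of $M$ and $s$, such that
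$$\mathbb P\big(\mathcal H_s\cap\{\|\boldsymbol\gamma_s\|_{(M)}>C_1\}\big)\le T^{-2}.\tag{15}$$

Take $\sqrt M\ge C_1+1$. On $\mathcal G_T$ we have $|\partial_s\boldsymbol\gamma_s|\le C$. Increasing $s$ by $1/T$ therefore changes $\|\boldsymbol\gamma_s\|_{(M)}$ by at most $C\sqrt p/T<1$. Start from $\boldsymbol\gamma_0=0$ and apply (15) at $s=1/T,2/T,\dots,1$. The total probability discarded is at most $1/T$, so the hypothesis $\mathbb P(\mathcal H_s)\ge3/4$ persists. ∎

Call $\mathbf K\in L^2[-1,1]$ *admissible* if $\mathbf K(-x)=\mathbf K(x)^*$ and $I+\mathcal K$ is positive definite on $L^2[0,1]$. For such $\mathbf K$, define
$$\boldsymbol\Gamma:=(I+\mathcal K)^{-1}\mathbf K|_{[0,1]},\qquad h_{\mathbf K}:=1-\tilde\Gamma_{11},\qquad J(\mathbf K):=\mathrm{tr}\int_0^1\mathbf K^*\boldsymbol\Gamma.\tag{16}$$

**Proposition 1:** Along any typical sequence with centers $\omega_T$ at which $\mathbf D$ has profile $\mathbf K$,
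$$(\hat a/a)\big(e^{-\mathrm i(\omega_T+\nu/p)}\big)\to h_{\mathbf K}(\nu)\quad\text{locally uniformly on }\mathbb C.$$

*Proof:* Each entry of $\mathbf X^\intercal\mathbf E$, $\mathbf X^\intercal\mathbf S$ and $\mathbf S^\intercal\mathbf E$ is a sum of martingale differences, with total variance $\mathcal O(T)$. Also $\mathbf S^\intercal\mathbf S/T\to\boldsymbol\Sigma$ in probability. Lemma 2(c) and (3) give
$$|\mathbf{PE}|+|\mathbf{PS}|=\mathcal O_P(\sqrt p),\qquad|\hat{\boldsymbol\vartheta}|=\mathcal O_P(T^{-1/2}+p/T).\tag{17}$$
Form $\mathbf S^0$ by keeping only the terms $j\le\min(p,t-1)$ in the series for $\mathbf s_t$. Its columns are responses of target filters, and
$$\mathbb E|\mathbf S-\mathbf S^0|^2\le C(1+T\rho^{2p})=o(T/p).\tag{18}$$
By Lemma 3 and (17), the transform of $\mathbf X^+\mathbf S^0\hat{\boldsymbol\vartheta}$ is uniformly $o_P(1)$. The same holds for $\mathbf X^+(\mathbf S-\mathbf S^0)\hat{\boldsymbol\vartheta}$, whose Euclidean norm is $o_P(p^{-1/2})$. Thus (4) gives
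$$\hat a/a=1-\tilde\gamma[\mathbf g^0]_1+o_P(1)$$
uniformly on the circle. Bernstein's inequality extends this to bounded complex $\nu$.

By Lemma 3, every subsequence of $\boldsymbol\gamma[\mathbf g^0]$ has a profile in $L^2[0,1]$. Test (10) against $pf^{\omega_T}$ for $f\in C_c^\infty(0,1)$. By (13) and dominated convergence, the profile solves $(I+\mathcal K)\gamma=\mathbf K\mathbf e_1$ on $(0,1)$. It therefore equals $\boldsymbol\Gamma\mathbf e_1$. ∎

### D. The Cost of an Unstable Pole

For a real matrix function $\mathbf F$, let $\mathbf F^\dagger(x):=\mathbf F(-x)^\intercal$ and $\mathbf K_{\mathbf F}:=\mathbf F+\mathbf F^\dagger+\mathbf F*\mathbf F^\dagger$.

**Lemma 4:** (a) If $\mathbf K$ is admissible and $J(\mathbf K)<\pi^2/4$, then $\mathrm{Re}\,h_{\mathbf K}>0$ on $\mathbb R$.

(b) For every $c'>\pi^2/4$ there is a real $\mathbf F\in C_c^\infty(0,\infty)$, nonzero only in the entries $(1,1)$ and $(1,d+1)$, with $\int|\mathbf F|^2<c'$, such that $\mathbf K_{\mathbf F}$ is admissible and $h_{\mathbf K_{\mathbf F}}$ has a zero in $\mathrm{Im}\,\nu<0$.

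*Proof:* (a) Apply (F2) to the matrices $\mathbf C_0=\mathbf I$ and $\mathbf C_l=\mathbf C_{-l}^*=\int_{(l-1)/m}^{l/m}\mathbf K$, $l\in[m]$. As $m\to\infty$, the associated step kernels converge to $\mathbf K(x-y)$ in $L^2([0,1]^2)$. Hence the step functions with values $m\boldsymbol\Gamma_j$ converge to $\boldsymbol\Gamma$ in $L^2$, and $m\,\mathrm{tr}\sum_j\mathbf C_j^*\boldsymbol\Gamma_j\to J$. The positivity required in (F2) holds for large $m$, by a Schur complement.

The determinant formula gives $\sum_j|\boldsymbol\kappa_j|^2\le(J+o(1))/m$. Consequently,
$$\max_j\|\boldsymbol\kappa_j\|\to0,\qquad\mathbf A_m(0)\to\mathbf I,\qquad\sum_j\|\boldsymbol\kappa_j\|\le\sqrt J+o(1).$$
At $w=e^{-\mathrm i\nu/m}$, regard the first row of $\mathbf A_j$ as a vector in real Euclidean space. By (6), step $j$ changes it by a relative amount of at most $(1+o(1))\|\boldsymbol\kappa_j\|$. The row starts at $\mathbf e_1^\intercal$. It turns through a total angle of at most $\sqrt J+o(1)$ and keeps a length of at least $e^{-\sqrt J}-o(1)$. Thus
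$$\mathrm{Re}\,h_{\mathbf K}(\nu)\ge e^{-\sqrt J}\cos\sqrt J>0.$$

(b) Work in the two channels $1$ and $d+1$. Choose $\varphi\in(\pi/2,\pi)$ with $\varphi^2<c'$, and run (5) with $\boldsymbol\kappa_j=\boldsymbol\kappa(j/m)/m$, where
$$\boldsymbol\kappa(x):=\varphi\begin{bmatrix}\sin\varphi x&-\cos\varphi x\\0&0\end{bmatrix}.$$
At $w=1$ this is, up to $\mathcal O(m^{-2})$ per step, the Euler scheme for $\mathbf A'=-\mathbf B\boldsymbol\kappa$, $\mathbf B'=-\mathbf A\boldsymbol\kappa^\intercal$. The first rows of the solution are $(\cos\varphi x,\sin\varphi x)$ and $(1,0)$. Hence $(\mathbf A_m(1))_{11}\to\cos\varphi<0$. Also $\mathbf B_m\mathbf e_2=w^m\mathbf e_2$, so the second row of $\mathbf B_m^\sharp$ is $(0,1)$.

Let $\mathbf Q$ be either $\mathbf A_m$ or $\mathbf B_m^\sharp$. By (6), (F1) and the maximum principle, $\mathbf Q^{\pm1}$ are bounded on the closed disc, uniformly in $m$. Moreover, (F1) and (5) give
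$$m\oint|\mathbf Q^{-1}-\mathbf I|^2=2m\,\mathrm{tr}\big(\mathbf I-\mathbf Q(0)^{-1}\big)\to\varphi^2.$$
Let $\mathbf A(\nu)$ and $\mathbf B^\sharp(\nu)$ be subsequential locally uniform limits at $w=e^{-\mathrm i\nu/m}$. They and their inverses are bounded in $\mathrm{Im}\,\nu\le0$. By Fatou's lemma, $\mathbf A^{\pm1}-\mathbf I$ and $(\mathbf B^\sharp)^{-1}-\mathbf I$ are square integrable on $\mathbb R$. By the Paley–Wiener theorem, they are transforms of functions on $(0,\infty)$. Write
$$\mathbf A=\mathbf I-\tilde{\boldsymbol\Gamma},\qquad(\mathbf B^\sharp)^{-1}=\mathbf I+\tilde{\mathbf F}.$$
Here $\boldsymbol\Gamma$ is supported in $[0,1]$, because $\mathbf A$ has exponential type at most one. The function $\mathbf F$ is real, its second row vanishes, and $\int|\mathbf F|^2\le\varphi^2$.

By (F1), $\mathbf I+\tilde{\mathbf K}_{\mathbf F}=(\mathbf A\mathbf A^*)^{-1}$ on $\mathbb R$, so $\mathbf K_{\mathbf F}$ is admissible. Furthermore, $(\mathbf I+\tilde{\mathbf K}_{\mathbf F})\mathbf A-\mathbf I=(\mathbf A^{-1}-\mathbf I)^*$ is the transform of a function on $(-\infty,0)$. Thus $\boldsymbol\Gamma$ solves the equation in (16), and $h_{\mathbf K_{\mathbf F}}(0)=\cos\varphi<0$.

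Admissibility and this strict inequality survive small $L^2$ perturbations of $\mathbf F$, so we may take $\mathbf F\in C_c^\infty$. Finally, $h_{\mathbf K_{\mathbf F}}(-\mathrm ix)$ is real and tends to $1$ as $x\to\infty$. It vanishes at some $x>0$. ∎

It remains to connect $J$ with probabilities. Take $\epsilon>0$ and a complex matrix function $\boldsymbol\Psi\in C_c^\infty(0,1)$. For a center $\omega_0$, let $\boldsymbol\Phi$ be the transform of the real sequence $2\,\mathrm{Re}\,\boldsymbol\Psi^{\omega_0}$, and set
$$\mathbf W:=(\mathbf I-\boldsymbol\Phi)(\mathbf I-\boldsymbol\Phi)^*+\epsilon\boldsymbol\Phi\boldsymbol\Phi^*,\qquad Y_{\boldsymbol\Psi,\epsilon}(\omega_0):=\frac p2\oint\mathrm{tr}\big[(\mathbf I-\mathbf W)\tilde{\mathbf C}\big].$$
Consider a typical sequence with profile $\mathbf K$ and $p\,\mathrm{dist}(\omega_T,\pi\mathbb Z)\to\infty$. By (13), the frequencies near $\omega_T$ and $-\omega_T$ contribute equally, and their cross terms vanish in the limit. Therefore
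$$Y_{\boldsymbol\Psi,\epsilon}(\omega_T)\to2\,\mathrm{Re}\langle\boldsymbol\Psi,\mathbf K\rangle-(1+\epsilon)\langle\boldsymbol\Psi,(I+\mathcal K)\boldsymbol\Psi\rangle.\tag{19}$$
The supremum of the right side over $\boldsymbol\Psi$ is $J(\mathbf K)/(1+\epsilon)$.

**Lemma 5:** Uniformly in $T$ and $\omega_0$, $\ \mathbb E\exp\big(LY_{\boldsymbol\Psi,\epsilon}(\omega_0)\big)\le C_{\boldsymbol\Psi,\epsilon}$.

*Proof:* We have $LY=\frac12|\boldsymbol\zeta|^2-\frac12\oint\tilde{\boldsymbol\zeta}^*\mathbf W\tilde{\boldsymbol\zeta}$. Partition $\mathbf W$ into Gaussian and impulse channels. Let $\mathbf T$ be the block Toeplitz matrix with $T'$ block rows and symbol $\mathbf W_{11}$. Gaussian integration gives
$$2\log\mathbb Ee^{LY}=2T'-\log\det\mathbf T-\min_{\boldsymbol\xi}\oint\tilde{\boldsymbol\zeta}^*\mathbf W\tilde{\boldsymbol\zeta}.$$
Concavity of the logarithm gives Szegő's inequality $\log\det\mathbf T\ge T'\oint\log\det\mathbf W_{11}$.

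Let $\mathbf V:=\mathbf W_{22}-\mathbf W_{21}\mathbf W_{11}^{-1}\mathbf W_{12}$. Minimizing separately at each frequency bounds the minimum from below by
$$T'\oint\mathrm{tr}\,\mathbf V+2T'\,\mathrm{Re}\oint V_{12}e^{-\mathrm iT'\omega}.$$
Now $\mathbf W\succeq\frac\epsilon{1+\epsilon}\mathbf I$, and $\boldsymbol\Phi$ has bounded total variation by (13) applied to $x\boldsymbol\Psi(x)$. Hence $\mathbf V$ has bounded total variation, and the second term is $\mathcal O(1)$. Since $\mathrm{tr}\,\mathbf V\ge2+\log\det\mathbf V$,
$$2\log\mathbb Ee^{LY}\le C_{\boldsymbol\Psi,\epsilon}-T'\oint\log\det\mathbf W.$$
Finally, $\det(\mathbf I-\boldsymbol\Phi)$ is a polynomial in $e^{-\mathrm i\omega}$ with constant term $1$. Jensen's formula gives $\oint\log\det\mathbf W\ge2\oint\log|\det(\mathbf I-\boldsymbol\Phi)|\ge0$. ∎

### E. Proof of Theorem 1

Note that $L/\log T\to1/c\in(0,\infty]$.

**Upper bound:** Fix $0<c'<\pi^2/4$ and a sequence of pairs $(\boldsymbol\Psi,\epsilon)$ that is dense in $L^2\times(0,1)$. Divide the circle into $p$ equal cells. Call a cell *marked* if, at its center, $Y_{\boldsymbol\Psi,\epsilon}>c'$ for one of the first $m_T$ pairs. If $m_T\to\infty$ slowly enough, Lemma 5 gives
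$$\mathbb E[\text{number of marked cells}]\le T^{1+o(1)}e^{-c'L}.\tag{20}$$

By (11) and Bernstein's inequality, $\tilde{\mathbf D}=o_P(1)$ uniformly within distance $M/p$ of $\pi\mathbb Z$, for each fixed $M$. Include these statements in $\mathcal G_T$.

Take a typical sequence, centers $\omega_T$ of unmarked cells, and a profile $\mathbf K$. After passing to a subsequence, $p\,\mathrm{dist}(\omega_T,\pi\mathbb Z)$ is bounded or tends to infinity. In the first case $\mathbf K=0$. In the second, (19) gives $J(\mathbf K)\le c'$. Either way, Lemma 4(a) gives $\mathrm{Re}\,h_{\mathbf K}>0$. By Proposition 1 and compactness, $\mathrm{Re}(\hat a/a)>0$ on every unmarked closed cell, on $\mathcal G_T$ for large $T$.

On the same event, the number of zeros of $\mathrm{Re}(\hat a/a)$ in any cell is bounded, counting multiplicity. Otherwise Hurwitz's theorem would force $h_{\mathbf K}(\nu)+\overline{h_{\mathbf K}(\bar\nu)}$ to vanish identically for some profile. This is impossible, since $h_{\mathbf K}\to1$ at real infinity.

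The argument principle, applied on circles of radius decreasing to $1$, bounds $U$ by the number of zeros of $\mathrm{Re}(\hat a/a)$ on the unit circle. So $U$ is at most a constant times the number of marked cells.

If $c<\pi^2/4$, choose $c'>c$. By (20), w.h.p. no cell is marked, which proves (a). If $c\ge\pi^2/4$, Markov's inequality and $c'\uparrow\pi^2/4$ prove the upper bound in (7).

**Lower bound:** We may assume $c>\pi^2/4$. Fix $c'\in(\pi^2/4,c)$ and take $\mathbf F$ from Lemma 4(b). Choose real functions $f_1,f_2,\dots\in C_c^\infty(-1,1)$ that are dense in real $L^2$, and put
$$\mathbf Q_k(\omega):=\sum_lf_k(l/p)e^{-\mathrm il\omega}\mathbf D_l.$$
Call $\omega$ an *$m$-match* if $|\mathbf Q_k(\omega)-\int f_k\mathbf K_{\mathbf F}|<1/m$ for all $k\le m$.

Along a typical sequence of $m$-matches with $m\to\infty$, every profile equals $\mathbf K_{\mathbf F}$ on $[-1,1]$. Proposition 1 and Hurwitz's theorem therefore give a fixed $m$ with the following property. On $\mathcal G_T$ for large $T$, each $m$-match $\omega$ yields a zero of $\hat a$ in the open unit disc, within $C/p$ of $e^{-\mathrm i\omega}$. We now show that there are many well-separated matches.

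*One frequency.* Fix $\omega\in[1,2]$ and put $\mathbf F_j:=2p^{-1}\mathbf F(j/p)\cos j\omega$. Let $\mathbb P_\omega$ be the law obtained by replacing $\boldsymbol\zeta_i$ with $\boldsymbol\zeta_i+\sum_{j\ge1}\mathbf F_j\boldsymbol\zeta_{i-j}$ for $0\le i<T'$. This is a unit triangular linear map of the first channel followed by a translation. Hence
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P)\le\frac{T'}2\sum_j|\mathbf F_j|^2=L\Big(\int|\mathbf F|^2+o(1)\Big).$$
For $|l|\le p$,
$$\mathbb E_\omega\mathbf D_l=\mathbf F_l+\mathbf F_{-l}^\intercal+\sum_j\mathbf F_{j+l}\mathbf F_j^\intercal+\mathcal O(1/T').$$
The error comes from $\mathcal O(p)$ boundary terms in the sum (9), each of size $\mathcal O(1/p)$. Riemann sums now give $\mathbb E_\omega\mathbf Q_k(\omega)\to\int f_k\mathbf K_{\mathbf F}$.

Under $\mathbb P_\omega$, the Gaussian channels have a covariance of bounded norm and a mean of norm $\mathcal O(\sqrt L)$. The norm bounds preceding (11) then show that $\mathbf Q_k(\omega)$ has variance $\mathcal O(1/L)$. So the event $\mathcal A$ that $\omega$ is a $3m$-match has $\mathbb P_\omega(\mathcal A)\to1$, uniformly in $\omega\in[1,2]$. The data-processing inequality $\mathrm{KL}\ge\mathbb P_\omega(\mathcal A)\log(1/\mathbb P(\mathcal A))-\log2$ gives, for large $T$,
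$$\mathbb P(\omega\text{ is a }3m\text{-match})\ge e^{-c'L}.\tag{21}$$

*Many frequencies.* Fix $0<\delta<1-c'/c$ and let $b:=p^{\delta-1}$. Place centers $\omega_i$ in $[1,2]$ with spacing $3b$. Let $\boldsymbol\Pi_i$ project each Gaussian channel onto the length-$T'$ Fourier modes within $b$ of $\pm\omega_i$. These projections are real and mutually orthogonal. Hence the matrices $\mathbf Q'_{k,i}:=\mathbb E[\mathbf Q_k(\omega_i)\mid\boldsymbol\Pi_i\boldsymbol\xi]$ are independent across $i$.

Each entry of $\mathbf Q_k(\omega_i)$ is a centered quadratic form with a matrix $\mathbf H$, or a linear form with a vector $\mathbf h$. The rows and columns of $T'\mathbf H$, and the vector $\sqrt{T'}\mathbf h$, are sinusoids of frequency $\pm\omega_i$ with envelopes of bounded variation. By summation by parts, each has energy at most $C/b$ outside the band. Thus
$$|\mathbf H-\boldsymbol\Pi_i\mathbf H\boldsymbol\Pi_i|^2+|\mathbf h-\boldsymbol\Pi_i\mathbf h|^2\le C/(T'b)\le Cp^{-\delta}.$$
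By the Hanson–Wright inequality, $|\mathbf Q_k(\omega_i)-\mathbf Q'_{k,i}|<1/(3m)$ for all $i$ and all $k\le m$, except with probability smaller than every negative power of $T$.

Consider the independent events
$$\max_{k\le m}\Big|\mathbf Q'_{k,i}-\int f_k\mathbf K_{\mathbf F}\Big|<\frac2{3m}.$$
By (21), each has probability at least $e^{-c'L}/2$. Since $p=T^{1+o(1)}$, Chebyshev's inequality shows that w.h.p. at least $T^{1-\delta-c'/c+o(1)}$ of them occur. Outside the exceptional event, each gives an $m$-match. The resulting zeros of $\hat a$ are distinct because $bp\to\infty$. Letting $\delta\downarrow0$ and $c'\downarrow\pi^2/4$ proves (7). ∎

### F. Proof of Theorem 2

Here $L\ge T^\epsilon$. Write $\mathbf b^0:=\mathbf b[\mathbf g^0]$, fix $m>1/\epsilon$, and expand
$$\mathbf R^{-1}\mathbf b^0=\sum_{k<m}(-\boldsymbol\Delta)^k\mathbf b^0+\mathbf R^{-1}(-\boldsymbol\Delta)^m\mathbf b^0.\tag{22}$$
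The second part of Lemma 1 gives $\mathbb E|(\boldsymbol\Delta^k\mathbf b^0)_j|^2\le C_kL^{-k}/T'$ for all $j\in[p]$. By Lemma 2(c), the last term of (22) has norm $o_P(T^{-1/2})$.

Let $\mathbf g$ be the target filter of a column of $\mathbf S^0$. Its response vanishes for $t\le0$, while that of $\mathbf g^0$ vanishes for $t>T$. So the corresponding entry of $(\mathbf S^0)^\intercal\mathbf{PE}/T'$ equals $\mathbf b[\mathbf g]^\intercal\mathbf R^{-1}\mathbf b^0$. Insert (22). In each polynomial term, $\mathbf g_j$ multiplies products of at least two entries of $\mathbf D$ whose lags sum to $j\neq0$. By Lemma 1, the entry is $o_P(T^{-1/2})$. Together with (17) and (18), this gives $\mathbf S^\intercal\mathbf{PE}=o_P(\sqrt T)$.

It now follows from (3) that
$$\sqrt T\hat{\boldsymbol\vartheta}=\boldsymbol\Sigma^{-1}\frac{\mathbf S^\intercal\mathbf E}{\sqrt T}+o_P(1),\qquad\sqrt T\hat\gamma_{j,1}=\frac1{\sqrt T}\sum_{t=1}^T\eta_{t-1}\eta_{t-1-j}+r_j+r_j',$$
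where $\max_j\mathbb Er_j^2\to0$ and $\sum_jr_j'^2=o_P(1)$.

The martingale central limit theorem applies jointly to $\hat{\boldsymbol\vartheta}$ and any fixed number of the last coefficients $\hat\gamma_{p,1},\hat\gamma_{p-1,1},\dots$. After scaling by $\sqrt T$, the limit is $(\boldsymbol\vartheta,g_0,g_1,\dots)$. The displayed normalized sums have variance one, which controls the tails of the power series on compact subsets of the disc. By (4),
$$\sqrt T\big(z^pq(z)-\hat q(z)\big)\Rightarrow G(z)\quad\text{locally uniformly in }|z|<1.\tag{23}$$

For (a), evaluate (23) on $|z|=r'$. It gives $\hat a-a=\mathcal O_P(T^{-1/2}r'^{-\bar n})=o_P(1)$ on $|w|=1/r'$, and hence inside that circle. Rouché's theorem proves the claim.

For (b), $\sqrt Tz^p\to0$ locally uniformly in $|z|<r$, so $-\sqrt T\hat q\Rightarrow G$ there. Since $\boldsymbol\vartheta$ is nondegenerate, $G(\lambda)\ne0$ almost surely for each fixed $\lambda$. Hurwitz's theorem gives both assertions. ∎

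## V. Multiple-trajectory Case

With independent rows, the estimate has no Toeplitz structure, and the heuristic of Section III gives the correct constant.

**Theorem 3 (Stability Threshold — Multiple Trajectories):** Suppose Assumption 1 holds, $\bar n\to\infty$, and $\bar n\log N/N\to c\in[0,\infty)$. If $c<1$, then $U=0$ w.h.p. If $c\ge1$, then $\log(1+U)/\log N\to1-1/c$ in probability.

*Proof:* The matrices $\mathbf X$, $\mathbf S$ and $\mathbf E$ are independent, and the covariance of a row of $\mathbf S$ has a bounded inverse. After whitening $\mathbf S$, the design has i.i.d. standard Gaussian entries. The whitened estimation error is therefore rotation invariant, with squared norm $(1+o_P(1))d\bar n/N$. By (4), we may couple it with independent $x_1,\dots,x_p\sim\mathcal N(0,1/N)$ so that, uniformly on the circle,
$$\hat a/a=1-(1+o_P(1))\tilde x+o_P(1).$$

Put $L:=N/p$. The bound (11) holds for $x$, and hence so does Lemma 2(a). The local limits of $\hat a/a$ are thus $1-\tilde k$, where $k\in L^2[0,1]$ is a profile of $x$. The proof of Theorem 1 now applies with two replacements.

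*Upper bound:* If $\|k\|_2^2<1$, then $\mathrm{Re}(1-\tilde k)>0$ on $\mathbb R$ by Cauchy–Schwarz. This replaces Lemma 4(a). For $\phi:=2\,\mathrm{Re}\,\Psi^{\omega_0}$, the statistic $Y:=p\sum_j(\phi_jx_j-\phi_j^2/2)$ satisfies $\mathbb Ee^{LY}=1$. Under the conditions of (19), it tends to $2\,\mathrm{Re}\langle\Psi,k\rangle-\|\Psi\|_2^2$, whose supremum is $\|k\|_2^2$. So (20) and its consequences hold for every $c'<1$.

*Lower bound:* For $\varphi>1$, shift $x_j$ by $2\varphi p^{-1}\cos j\omega$. The Kullback–Leibler divergence is $(\varphi^2+o(1))L$, and the resulting profile is $k=\varphi1_{[0,1]}$. Since $1-\tilde k(0)<0$, the function $1-\tilde k$ has a zero on the negative imaginary axis. So (21) holds for every $c'>1$. The statistics are linear forms in $x$, which we extend to $N$ independent coordinates, and the argument with disjoint frequency bands is unchanged. ∎

## VI. Conclusions and Future Works

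For stable Gaussian ARX systems with white input, the coefficients, the stability and the poles of the OLS fit tolerate very different amounts of over-parameterization. From one trajectory, the true poles disappear at orders proportional to $\log T$. Stability survives until $\frac{\pi^2}4T/\log T$, where the coefficients are still consistent.

Several questions remain. (i) The results are asymptotic, and they do not give the probability of stability at $c=\pi^2/4$. (ii) The regime $\bar n\gg T/\log T$ is not covered, because the proof of Lemma 2 needs $L\ge(\log T)/C$. (iii) It is open whether the same constant holds for non-Gaussian noise, colored inputs, feedback, or unequal numbers of input and output lags.
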